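# Minimax Rates for Accelerating Active Learning with Transfer Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner can save labels by choosing its queries and by reusing data from a related task. Kale and Liu combined the two and bounded the target error by a weighted sum of an active learning error and a transfer error. We give a streaming algorithm, with no weight to tune, whose bound implies theirs for every weight up to a constant factor and can be polynomially smaller. The transfer error now enters the leading term of the label complexity as a factor. A matching lower bound shows that our rate is minimax optimal for large finite classes, jointly in the source sample size, stream length, label budget, best target risk, joint risk and domain divergence. The match is up to constants at confidence $1-1/|\mathcal H|$, and up to one logarithm in the cold start term at constant confidence. The same algorithm sharpens the strong modulus bound of Hanneke and Kpotufe.**

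## I. Introduction

Labels are often the most expensive part of building a classifier. *Active learning* lowers this expense by letting the learner decide which points are labeled. Its weak point is the *cold start*: a learner that knows nothing about the task has no basis for preferring one query to another.

*Transfer learning* can supply such a basis. Kale and Liu [1] initialize an active learner with $m$ labeled *source* examples, weighted by $1-\alpha$, and run it on a stream of $t$ *target* points, weighted by $\alpha$. For a finite class $\mathcal H$, their main theorem bounds the excess target risk by

$$\alpha\left(\sqrt{\frac{2C_0\log(t+1)}{t}}+\frac{2C_0\log(t+1)}{t}\right)+2(1-\alpha)\left(\sqrt{\frac{C_0\log 2}{2m}}+\frac12 d_{\mathcal H\Delta\mathcal H}+\epsilon^*_{\rm ST}\right),\tag{1}$$

where $C_0$ has order $K=\log(3|\mathcal H|/\delta)$ and the last two terms measure how much the domains differ.

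This bound is linear in $\alpha$, so it never certifies more than the better of the two methods used alone. Its transfer error persists for every fixed $\alpha<1$, and it does not count labels. It therefore leaves open whether the two methods can reinforce each other, and by how much.

In this paper, we answer both questions. Let $\beta$ be the best target risk in $\mathcal H$, and let $\tau=d_{\mathcal H\Delta\mathcal H}+K/m$. In the simplest case, where a best target hypothesis makes no source errors and the stream is long, our algorithm reaches excess risk $\varepsilon$ with a budget of

$$O\left(\frac{K\,\beta\min\{\tau,\beta\}}{\varepsilon^2}+\frac K\varepsilon\right)$$

labels. For $\varepsilon\ll\tau\le\beta$, the optimal leading term is $K\tau/\varepsilon^2$ for passive transfer and $K\beta^2/\varepsilon^2$ for active learning without a source. We derive this from a distribution-dependent generalization bound (Theorem 1), state the rate for arbitrary domains (Theorem 2), and prove that it is optimal (Theorem 3).

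## II. Related Work

The analysis in [1] joins the importance weighted active learner of [2] to the domain adaptation bound of [3]. Both ingredients have since been improved.

On the transfer side, [4] gives minimax rates in terms of transfer exponents. [5] introduces the *strong modulus of transfer*, which refines many earlier measures of relatedness, and attains it adaptively. These are the closest transfer results. Their rates are for passive target samples and use the complexity of the whole class. Corollary 1 improves on [5] in both respects.

On the active side, [6] proves that $O(\beta^2(d+\log(1/\delta))/\varepsilon^2)$ labels, plus a lower-order term, suffice for every class of VC dimension $d$. The discovery that active learning always saves a factor $\beta$ in the leading term belongs to that paper. Without a source, this term is optimal. We show that a source can reduce it by a further factor $\tau/\beta$.

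For the combined problem, [7] and [8] select queries from the features alone and bound the risk through discrepancy or transport costs. [9] finds that source and target samples can jointly beat either one alone in nonparametric regression. We know of no earlier minimax rate for the setting of [1].

Several of our tools are borrowed. Choosing query probabilities to meet variance constraints comes from [10], and doubly robust estimates appear in active learning in [11]. [12] queries according to weighted disagreement plus a floor. Our multiplicative update follows the Prod rule of [13], and charging a hypothesis the logarithm of its rank is an Occam argument [14]. Our lower bound confines the noise to a region of mass $\beta$, as in [15], and uses a stopped form of Fano's argument.

## III. Methodology

We use the source sample only to *rank* the hypotheses. Target labels are then spent on comparing pairs of hypotheses, with priority given to highly ranked pairs.

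### A. Transfer learning framework

A *domain* is a distribution on $\mathcal X\times\{\pm1\}$. This includes the deterministic labeling functions of [1]. The class $\mathcal H$ has $N\ge2$ elements. We write $\epsilon_{\rm S}$ and $\epsilon_{\rm T}$ for the source and target risks, and $\hat\epsilon_{\rm S}$ for the empirical risk on $m$ i.i.d. source examples. Let $h^*$ minimize $\epsilon_{\rm T}$ over $\mathcal H$, and put

$$\beta=\epsilon_{\rm T}(h^*),\qquad \mathcal E(h)=\epsilon_{\rm T}(h)-\beta .$$

Let $\rho(h,h')$ and $\rho_{\rm S}(h,h')$ be the probabilities that $h$ and $h'$ disagree in the target and source domains. The two similarity terms in (1) are

$$\Delta=d_{\mathcal H\Delta\mathcal H}=2\max_{h,h'\in\mathcal H}|\rho(h,h')-\rho_{\rm S}(h,h')|,\qquad \epsilon^*_{\rm ST}=\min_{h\in\mathcal H}\big(\epsilon_{\rm S}(h)+\epsilon_{\rm T}(h)\big).$$

Our bounds use the smaller *joint excess risk* $\lambda=\epsilon^*_{\rm ST}-\beta\ge0$. For $\delta\in(0,1)$, we measure how highly the source ranks $h$ by

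$$\mathcal H_h=\{h'\in\mathcal H:\hat\epsilon_{\rm S}(h')\le\hat\epsilon_{\rm S}(h)\},\qquad K(h)=\log(3|\mathcal H_h|/\delta).$$

Thus $K(h)\le K=\log(3N/\delta)$. If $m=0$, all hypotheses tie and $K/m=\infty$. Logarithms are natural, and $\lesssim$ hides universal constants.

### B. Active learning framework

The learner sees $t$ i.i.d. target points, independent of the source sample, one at a time. It must decide on each query before the next point arrives, and it may make at most $n\le t$ queries. It knows $t$, $n$ and $\delta$, but not $\beta$, $\lambda$ or $\Delta$. We abbreviate

$$\nu=\frac1t+\frac\beta n\le\frac2n .$$

We apply importance weights only to the mistakes of a *reference* classifier $g$.

**Definition 1.** *Suppose that $\boldsymbol x_i$ is queried with probability $p_i$, and let $q_i$ indicate a query. The **relative weighted risk** on $s$ points is*

$$\bar\epsilon(h)=\frac1s\sum_{i=1}^s\mathbb 1\{h(\boldsymbol x_i)\ne g(\boldsymbol x_i)\}(1-2U_i),\qquad U_i=\frac{q_i}{p_i}\mathbb 1\{g(\boldsymbol x_i)\ne y_i\}.$$

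Given the past, each summand has mean $\epsilon_{\rm T}(h)-\epsilon_{\rm T}(g)$, because

$$\mathbb 1\{h\ne y\}-\mathbb 1\{g\ne y\}=\mathbb 1\{h\ne g\}(1-2\cdot\mathbb 1\{g\ne y\}).$$

### C. Transfer active learning

**Algorithm 1** keeps a weight for every pair of hypotheses. The weight rises when the estimated risk difference of the pair accumulates variance, which makes queries more likely where that pair disagrees. A final scan moves down the source ranking only when the target data justify the move.

**Algorithm 1** Source-ranked active learning

1. Sort $\mathcal H$ as $h_1,\dots,h_N$ by nondecreasing $\hat\epsilon_{\rm S}$.
2. Set $L_k=\log(20k^3/\delta)$, $a=\lfloor n/2\rfloor$, $s=t-a$ and $\gamma=a/(8s)$. If $a<8L_1$, **return** $h_1$.
3. Query the first $a$ points, and let $\tilde\epsilon$ be the empirical risk on them. Let $g$ be the $h_k$ that minimizes $2\tilde\epsilon(h_k)+8L_k/a$. Let $b$ be the smaller of this minimum and $1$.
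4. Set $\kappa=\gamma^2+4\gamma b$, $\omega=1+b/\gamma$, and $w_{jk}=k^{-3}$ for all $j<k$.
5. **For** each remaining point $\boldsymbol x_i$, $i=1,\dots,s$:
   - Let $W_i$ be the sum of $w_{jk}$ over the pairs that disagree on $\boldsymbol x_i$.
   - Query with probability $p_i=\min\{1,\ \gamma+\gamma^2bsW_i\}$. If the query would exceed the budget, **return** $h_1$ instead.
   - For each pair that disagrees on $\boldsymbol x_i$, multiply $w_{jk}$ by $1+\gamma^2U_i^2-\kappa$.
6. Let $M_{jk}$ count the points of Step 5 on which $h_j$ and $h_k$ disagree, and set
$$G_{jk}=\frac2s\sqrt{L_k\left(256\,\omega M_{jk}+53L_k/\gamma^2\right)} .$$
7. Set $j=1$. **For** $k=2,\dots,N$: if $\bar\epsilon(h_j)-\bar\epsilon(h_k)>G_{jk}$, set $j=k$.
8. **Return** $\hat h=h_j$.

The algorithm never makes more than $n$ queries, and its output lies in $\mathcal H$.

### D. Deviation and generalization bounds

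Complete proofs of all statements are in the Appendix. The two lemmas below assume $a\ge8L_1$. **Lemma 1** is deterministic, and shows that the weights control both the number of queries and every pairwise variance.

**Lemma 1.** *Run Step 5 without the budget check. If $\sum_iU_i\le3bs$, then $\sum_ip_i\le a/4$, and for all $j<k$,*

$$\sum_{i:\,h_j(\boldsymbol x_i)\ne h_k(\boldsymbol x_i)}U_i^2\le\frac{2L_k}{\gamma^2}+4\left(1+\frac{4b}\gamma\right)M_{jk}.$$

**Lemma 2.** *With probability at least $1-\delta/2$, the budget check is never triggered and, for all $j<k$,*

$$\big|\bar\epsilon(h_j)-\bar\epsilon(h_k)-\epsilon_{\rm T}(h_j)+\epsilon_{\rm T}(h_k)\big|\le G_{jk}\lesssim\sqrt{\rho(h_j,h_k)L_k\left(\frac1t+\frac{\epsilon_{\rm T}(h_k)}n\right)}+\frac{L_k}n .$$

The proof applies a martingale inequality to the variance bound of Lemma 1. To state the generalization bound, fix a sufficiently large universal constant $C$. We call $h'$ a *rival* of $h$ if $h'\in\mathcal H_h$ and

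$$\epsilon_{\rm T}(h')-\epsilon_{\rm T}(h)\le C\left(\sqrt{\rho(h',h)K(h)\left(\frac1t+\frac{\epsilon_{\rm T}(h)}n\right)}+\frac{K(h)}n\right).\tag{2}$$

**Theorem 1.** *For every source sample, the following holds with probability at least $1-\delta/2$. We have $\epsilon_{\rm T}(\hat h)\le\epsilon_{\rm T}(h_1)$, and every $h\in\mathcal H$ has a rival $h'$ with $\epsilon_{\rm T}(\hat h)\le\epsilon_{\rm T}(h')$.*

Applying this to the best target hypothesis and to the best joint hypothesis gives our replacement for (1).

**Theorem 2.** *Let $\tau=\Delta+K/m$ and*

$$R(r)=\sqrt{\min\{r,\beta\}\,K\left(\frac1t+\frac\beta n\right)}+\frac Kn .$$

*With probability at least $1-\delta$,*

$$\mathcal E(\hat h)\lesssim\min\{\lambda,R(\beta)\}+\min\{\tau,R(\tau)\}.\tag{3}$$

**Implication:** The right side of (3) is at most $\lambda+\tau$, which recovers (1) at $\alpha=0$ up to a constant. It is also at most $2R(\beta)$, and $R(\beta)\lesssim\sqrt{K/t}+K/t$ once $n\ge\min\{t,\beta^2t+\sqrt{Kt}\}$. This recovers (1) at $\alpha=1$ without the factor $\log(t+1)$. By linearity, that budget suffices for (1) at every $\alpha$, up to a constant.

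No bias persists, since $R(\beta)\to0$ as $n\to\infty$ for any source. When $\lambda$ is negligible and $\tau\le\beta$, the leading term for a long stream is $\sqrt{\tau\beta K/n}$. The source thus continues to save labels at accuracies far below its own error $\tau$.

### E. Refinements

Theorem 1 also sharpens the bounds of [5]. Let $\mathcal H(e)=\{h\in\mathcal H:\mathcal E(h)\le e\}$. The strong modulus of [5] is

$$\Psi(e_1,e_2)=\max\Big\{\mathcal E(h):h\in\mathcal H(e_1),\ \epsilon_{\rm S}(h)\le\min_{\mathcal H(e_1)}\epsilon_{\rm S}+e_2\Big\}.$$

Put $K^*=K(h^*)$ and $D(e)=\max\{\rho(h,h^*):h\in\mathcal H_{h^*}\cap\mathcal H(e)\}$. For a sufficiently large universal constant $C_1$, define

$$e^*=\sup\Big\{e>0:e\le C_1\big(\sqrt{D(e)K^*\nu}+K^*/n\big)\Big\}.$$

**Corollary 1.** *On the event of Theorem 1, $\mathcal E(\hat h)\le e^*$. Moreover, $\mathcal E(\hat h)\le2\Psi(e_1,e_2)$ whenever $e_1\ge e^*$ and every minimizer of $\hat\epsilon_{\rm S}$ over $\mathcal H(e_1)$ has source risk at most $\min_{\mathcal H(e_1)}\epsilon_{\rm S}+e_2$.*

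**Implication:** The modulus is nondecreasing [5], and in [5] its first argument is the passive target rate. Under a Bernstein condition $\rho(h,h^*)\le B\,\mathcal E(h)^\zeta$ with $\zeta\in[0,1]$, that rate is $(BK/n)^{1/(2-\zeta)}$ for a finite class. Here

$$e^*\lesssim(BK^*\nu)^{1/(2-\zeta)}+K^*/n .$$

So $n$ is replaced by $\min\{t,n/\beta\}$ in the first term, and $\log N$ is replaced everywhere by the logarithm of the source rank of $h^*$. In particular, a good ranking shrinks the cold start term to $K^*/n$.

The product form also survives source noise. Suppose that $\rho_{\rm S}(h,h^*)\lesssim\epsilon_{\rm S}(h)-\epsilon_{\rm S}(h^*)$ for all $h$. With probability at least $1-\delta/2$, Bernstein's inequality gives $\rho_{\rm S}(h,h^*)\lesssim K/m$ on $\mathcal H_{h^*}$. Then $D(e)\lesssim\tau$, and so $e^*\lesssim\sqrt{\tau K^*\nu}+K^*/n$.

The next corollary covers infinite classes, under the usual measurability conventions.

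**Corollary 2.** *For any class $\mathcal H$, there is a streaming learner with the following property. Fix the source sample and $h\in\mathcal H$, and suppose that $\mathcal H_h$ has VC dimension at most $d$, for an integer $1\le d\le t/2$. With probability at least $1-\delta$, the output is no worse than some rival of $h$, where (2) now has a larger constant and $K(h)=d\log(et/d)+\log(3/\delta)$. The learner need not know $d$.*

For special classes, other active learners have a smaller cold start term [6]. A standard comparison on the disagreement region, as in [16], lets us hedge between $f_0=\hat h$ and the output $f_1$ of any such learner.

**Proposition 1.** *Let $u=\log(3/\delta)$ and $n\ge C_2u$, for a universal constant $C_2$. Using $t$ fresh points and $n$ labels, one can choose $f\in\{f_0,f_1\}$ so that, with probability at least $1-\delta$, we have $\epsilon_{\rm T}(f)\le\epsilon_{\rm T}(f_0)$ and*

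$$\epsilon_{\rm T}(f)-\epsilon_{\rm T}(f_1)\lesssim\epsilon_{\rm T}(f_1)\sqrt{u/n}+\sqrt{\epsilon_{\rm T}(f_1)u/t}+u/t .$$

## IV. Lower Bounds

We now compare (3) with the best that any streaming learner can do. The learner may be randomized, may know all parameters, and may output a classifier outside $\mathcal H$. In this section $K=\log N$, $N$ exceeds a universal constant, and

$$(n\log(et))^4\le N\le e^n .$$

### A. Domains

Let $\mathcal X=\{0,1\}^N\cup\{\star\}$ and $\mathcal H=\{\phi_1,\dots,\phi_N\}$. Here $\phi_v(\star)=-1$, and on the cube $\phi_v(\boldsymbol x)=+1$ exactly when $x_v=1$.

**Targets:** Fix $\mu,\eta\in(0,1]$ and $p\in(0,1/2]$, and put $r=\mu p$. With probability $\mu$, a target point has independent Bernoulli$(p)$ coordinates. Otherwise it is $\star$, with label $-1$. In target $v$, a cube point has label $\phi_v(\boldsymbol x)$ with probability $(1+\eta)/2$.

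The best hypothesis is then $\phi_v$, with risk $\mu(1-\eta)/2$, and every classifier $f$ has $\mathcal E(f)\ge\eta\rho(f,\phi_v)$. Distinct hypotheses are at distance $2r(1-p)\ge r$. Hence *an output with excess risk below $\eta r/2$ identifies $v$*, as the index of its nearest hypothesis.

**Sources:** We pair target $v$ with one of three sources.

| Source | Points | Labels | Divergence | Joint excess risk |
|---|---|---|---|---|
| (a) | as in the target | $\phi_1$ | $0$ | $\le2\eta r$ |
| (b) | always $\star$ | $-1$ | $\le4r$ | $0$ |
| (c) | uniform on the cube with probability $4r(1-p)$, otherwise $\star$ | $\phi_v$ | $0$ | $0$ |

Source (c) has zero divergence because all its pairwise distances also equal $2r(1-p)$.

### B. Results

Let $P_v$ be the law of the learner's run under index $v$. For $\pi\in(0,1)$, let $I_1$ and $I_0$ be the relative entropies of Bernoulli$(\frac{1+\eta}2)$ and Bernoulli$(\frac{1-\eta}2)$ with respect to Bernoulli$(\pi)$. Put $I_{\rm S}=3rm$ for source (c), and $I_{\rm S}=0$ otherwise.

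**Lemma 3.** *Let $n'=\min\{n,\mu t\}$ and $J=I_{\rm S}+n'(2pI_1+I_0)+I_1N^{-1/4}$. Every guess $\hat v$ satisfies*

$$\frac1N\sum_vP_v(\hat v=v)\le\frac{2(J+1)}K+\frac1{\sqrt N}.$$

The proof shows that, until the learner has nearly found $v$, only about a fraction $p$ of its cube queries can be expected to have $x_v=1$.

**Theorem 3.** *There is a universal constant $c_0>0$ with the following property. Let $m\ge0$, $\beta\in[0,1]$ and $\lambda,\Delta\ge0$. Let $\mathcal R$ be the right side of (3), with $K=\log N$. For every learner, there are domains whose best target risk, joint excess risk and divergence are at most $\beta$, $\lambda$ and $\Delta$, and on which the excess risk is at least $c_0\mathcal R$ with probability greater than $1/N$.*

*The same holds with probability at least $1/2$ if the term $K/n$ in $R$ is replaced by $K/t+K/(n\log2n)$.*

**Implication:** The bound (3) is monotone in $\beta$, $\lambda$ and $\Delta$. At $\delta=1/N$, it is therefore the minimax rate over classes of size $N$, up to universal constants.

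As an example, take $\lambda=0$, $\beta=n^{-1/3}$, $\Delta=n^{-2/3}$, $m=t=n^2$ and $N=n^5$. Algorithm 1 has excess risk $O(\log n/n)$. By Theorem 3, every learner that sees only the source and $n$ labeled target points ($t=n$) has worst-case excess risk $\Omega(n^{-5/6})$. So does every active learner without the source ($m=0$).

## V. Discussion

Transfer and active learning save labels for different reasons. The source confines the search to hypotheses that rarely disagree, while the queries concentrate on points where a good classifier errs. Theorems 2 and 3 show that these savings multiply, and that in the worst case no learner can do better. The guarantee requires no knowledge of how the domains are related.

Three limitations remain. Our bounds concern a new algorithm that maintains $O(N^2)$ weights, whereas the algorithm of [1] needs only a risk minimization oracle. At constant confidence, the upper and lower bounds on the cold start term differ by a factor $\log 2n$. Finally, Corollary 2 carries a factor $\log(et/d)$ that the leading term of [6] avoids in the absence of a source. An oracle-efficient algorithm with the rate (3) seems the most useful next step.

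## Appendix: Proofs

We repeatedly use a Chernoff bound. Let $Z_i\in[0,1]$ be a finite adapted sequence whose conditional means sum to $\bar Z$. For $u>0$, each of the inequalities

$$\sum_iZ_i\le2\bar Z+u,\qquad \bar Z\le2\sum_iZ_i+2u\tag{4}$$

fails with probability at most $e^{-u}$. Indeed, $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$. Hence $\exp(\sum_iZ_i-2\bar Z)$ and $\exp(\bar Z/2-\sum_iZ_i)$ have mean at most one, and Markov's inequality applies.

### A. Proof of Lemma 1

Since $a\le s$, we have $\gamma\le1/8$ and $\kappa<3/4$, so the weights stay positive. Their sum starts at $\sum_k(k-1)k^{-3}\le1$, and round $i$ changes it by $W_i(\gamma^2U_i^2-\kappa)$.

If $p_i=1$, then $U_i\le1$, so $\gamma^2W_iU_i^2\le\gamma^2W_i$. If $p_i<1$, then $\gamma^2W_i\le p_i/(bs)$ and $p_iU_i\le1$, so $\gamma^2W_iU_i^2\le U_i/(bs)$. In both cases the change is at most $U_i/(bs)-4\gamma bW_i$. Summing over rounds, the final weights satisfy

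$$\sum_{j<k}w_{jk}+4\gamma b\sum_iW_i\le1+\frac1{bs}\sum_iU_i\le4 .$$

Thus $\sum_iW_i\le1/(\gamma b)$, and $\sum_ip_i\le2\gamma s=a/4$.

Each final weight is also at most $4$. For $z\in[0,1]$ and $\kappa\le3/4$,

$$\log(1+z-\kappa)\ge\log(1+z)+\log(1-\kappa)\ge z/2-2\kappa .$$

Apply this with $z=\gamma^2U_i^2$, which is at most one because $p_i\ge\gamma$. Summing over the rounds where $h_j$ and $h_k$ disagree gives

$$\frac{\gamma^2}2\sum U_i^2-2\kappa M_{jk}\le\log(4k^3)\le L_k .$$

This rearranges to the second claim. ∎

### B. Proof of Lemma 2

We condition on the source sample and analyze the run without the budget check.

*The reference.* By (4) with $u=L_k$, we may assume that for all $k$,

$$\epsilon_{\rm T}(h_k)\le2\tilde\epsilon(h_k)+2L_k/a,\qquad\tilde\epsilon(h_k)\le2\epsilon_{\rm T}(h_k)+L_k/a .$$

Together with $a\ge8L_1$, this gives

$$\max\{\epsilon_{\rm T}(g),\,8L_1/a\}\le b\le4\epsilon_{\rm T}(h_k)+10L_k/a\qquad\text{for all }k.\tag{5}$$

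From now on we also condition on the first $a$ examples.

*The budget.* The variables $\gamma U_i\in[0,1]$ have conditional mean $\gamma\epsilon_{\rm T}(g)$. By (4) with $u=L_1$, and then (5),

$$\sum_iU_i\le2bs+8sL_1/a\le3bs .$$

So Lemma 1 applies. By (4) again, $\sum_iq_i\le2\sum_ip_i+L_1\le a$. At most $2a\le n$ labels are used, and the check is never triggered.

*The deviations.* Fix $j<k$. Write $L=L_k$, $M=M_{jk}$, $\rho=\rho(h_j,h_k)$ and $\Gamma=\epsilon_{\rm T}(h_j)-\epsilon_{\rm T}(h_k)$. By (4), we may assume

$$M\le2s\rho+L,\qquad s\rho\le2M+2L.\tag{6}$$

Write $\bar\epsilon(h_j)-\bar\epsilon(h_k)=s^{-1}\sum_i\xi_i$ using Definition 1. Each $\xi_i$ has conditional mean $\Gamma$. It vanishes where the two hypotheses agree, and elsewhere $|\xi_i|=|1-2U_i|\le2/\gamma$.

We have $(1-2U_i)^2\le1+4U_i^2$ and $\omega\le1+1/\gamma\le9/(64\gamma^2)$. Lemma 1 and (6) therefore give

$$\sum_i\xi_i^2\le64\omega M+8L/\gamma^2\le V,\qquad\text{where }V=128\,\omega s\rho+17L/\gamma^2 .$$

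The number $\theta=\sqrt{L/V}$ is fixed before Step 5 and is at most $\gamma/4$, so $|\theta\xi_i|\le1/2$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$,

$$\mathbb E\big[e^{\pm\theta\xi_i-\theta^2\xi_i^2}\mid\text{past}\big]\le1\pm\theta\Gamma\le e^{\pm\theta\Gamma}.$$

By Markov's inequality, outside an event of probability $2e^{-L}$,

$$\Big|\sum_i\xi_i-s\Gamma\Big|\le\theta\sum_i\xi_i^2+\frac L\theta\le2\sqrt{LV}.$$

Using (6) and the bound on $\omega$ once more,

$$V\le256\,\omega M+53L/\gamma^2\le512\,\omega s\rho+89L/\gamma^2 .$$

The first inequality shows that the deviation is at most $G_{jk}$. The second gives

$$G_{jk}\lesssim\sqrt{\rho L(1/s+b/a)}+L/a .$$

Substituting (5), $s\ge t/2$, $a\ge n/3$ and $\rho\le1$ yields the stated bound.

*The probability.* The excluded events have total probability at most

$$2\sum_ke^{-L_k}+2e^{-L_1}+4\sum_k(k-1)e^{-L_k}\le(3+2+2)\frac\delta{20}<\frac\delta2 .\qquad∎$$

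### C. Proof of Theorem 1

For $h=h_k$ we have $k\le|\mathcal H_h|$, so $L_k\le3K(h)$. If the algorithm returns in Step 2, then $n\le17L_1\le51K(h)$. In that case $h_1$ is a rival of every $h$, provided $C\ge51$.

Otherwise, consider the event of Lemma 2. Every change of $j$ in Step 7 lowers $\epsilon_{\rm T}(h_j)$. Thus $\hat h$ is no worse than any hypothesis held during the scan, including $h_1$.

Let $h'=h_j$ be the hypothesis held just after $h=h_k$ has been examined, with $h'=h_1$ if $k=1$. Since $j\le k$, we have $h'\in\mathcal H_h$. Either $j=k$, or the test did not switch and $\epsilon_{\rm T}(h')-\epsilon_{\rm T}(h)\le2G_{jk}$. In both cases (2) holds. ∎

### D. Proof of Theorem 2

Let $h'$ be a rival of $h^*$, and put $z=\mathcal E(h')$. Since $\rho(h',h^*)\le2\beta+z$ and $\nu\le2/n$, inequality (2) gives

$$z\lesssim\sqrt{\beta K\nu}+\sqrt{zK/n}+K/n .$$

Solving for $z$ and applying Theorem 1, we obtain $\mathcal E(\hat h)\lesssim R(\beta)$. This settles the case $m=0$.

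Next let $h^\circ$ attain $\epsilon^*_{\rm ST}$, so that $\epsilon_{\rm S}(h^\circ)+\mathcal E(h^\circ)=\lambda$. By (4), outside an event of probability $(N+1)e^{-K}\le\delta/2$, every $h'\in\mathcal H_{h^\circ}$ satisfies

$$\epsilon_{\rm S}(h')\le2\hat\epsilon_{\rm S}(h')+\frac{2K}m\le2\hat\epsilon_{\rm S}(h^\circ)+\frac{2K}m\le4\lambda+\frac{4K}m .$$

Consequently,

$$\rho(h',h^\circ)\le\Delta/2+\epsilon_{\rm S}(h')+\epsilon_{\rm S}(h^\circ)\le5(\lambda+\tau).$$

For a rival $h'$ of $h^\circ$, this gives $\mathcal E(h')\le\lambda+\rho(h',h^\circ)\lesssim\lambda+\tau$. Using (2), $\epsilon_{\rm T}(h^\circ)\le\beta+\lambda$ and $\rho\le1$, it also gives

$$\mathcal E(h')\lesssim\lambda+\sqrt{(\lambda+\tau)K\nu}+\sqrt{\lambda K/n}+K/n\lesssim\lambda+\sqrt{\tau K\nu}+K/n .$$

Put $X=\min\{\tau,\sqrt{\tau K\nu}+K/n\}$. We have shown that

$$\mathcal E(\hat h)\lesssim\min\{R(\beta),\lambda+X\}\le\min\{\lambda,R(\beta)\}+\min\{X,R(\beta)\}.$$

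The last term equals $\min\{\tau,R(\tau)\}$. ∎

### E. Proofs of the refinements

*Corollary 1.* Let $h\in\mathcal H_{h^*}$, and let $h'$ be a rival of $h$ whose excess risk $z=\mathcal E(h')$ exceeds $\max\{e^*,\mathcal E(h)\}$. Then $K(h)\le K^*$, $\epsilon_{\rm T}(h)\le\beta+z$ and $\rho(h',h)\le\min\{1,2D(z)\}$. By (2) and the definition of $e^*$,

$$z-\mathcal E(h)\le C\left(\sqrt{2D(z)K^*\nu}+\sqrt{\frac{zK^*}n}+\frac{K^*}n\right)\le C\left(\frac{\sqrt2}{C_1}+\frac1{\sqrt{C_1}}+\frac1{C_1}\right)z\le\frac z2 .$$

Hence $z\le2\mathcal E(h)$. For $h=h^*$ this is impossible, so $\mathcal E(\hat h)\le e^*$.

Now let $h$ minimize $\hat\epsilon_{\rm S}$ over $\mathcal H(e_1)$. Then $h\in\mathcal H_{h^*}$ and $\mathcal E(h)\le\Psi(e_1,e_2)$. A rival of $h$ inside $\mathcal H(e_1)$ is another such minimizer and obeys the same bound. A rival outside $\mathcal H(e_1)$ has excess risk at most $2\mathcal E(h)$, by the previous paragraph. Theorem 1 completes the proof. ∎

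*Corollary 2.* Observe the first $s_0=\lfloor t/2\rfloor$ points without querying. For each way in which $\mathcal H$ labels them, keep a representative of least empirical source risk. Run Algorithm 1 on the representatives, with the remaining points and budget $\min\{n,t-s_0\}$.

The representative $\tilde h$ of $h$ lies in $\mathcal H_h$. We use two standard facts [17]. First, $\mathcal H_h$ labels $s_0$ points in at most $(es_0/d)^d$ ways. So at most that many representatives have empirical source risk at most $\hat\epsilon_{\rm S}(\tilde h)$. Second, with probability at least $1-\delta/2$, every member of $\mathcal H_h$ that agrees with $h$ on these points is within distance

$$O\big((d\log(es_0/d)+\log(2/\delta))/s_0\big)$$

of $h$. Thus $\rho(\tilde h,h)\lesssim K(h)/t$.

Apply Theorem 1 to $\tilde h$. Replacing $\tilde h$ by $h$ changes each risk and distance in (2) by $O(K(h)/t)$. Since $n\le t$ and risks and distances are at most one, this adds $O(K(h)/n)$ to the bound. ∎

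*Proposition 1.* Put $\rho=\rho(f_0,f_1)$ and $\Gamma=\epsilon_{\rm T}(f_0)-\epsilon_{\rm T}(f_1)$, and assume $\rho>0$. Query the first $n$ points of disagreement, or all of them if there are fewer. Let $l$ be the number queried. Choose $f_1$ if $l\ge1$ and its error rate on these points is below $1/2-\sqrt{u/(2l)}$.

Given $l$, this error rate has mean $1/2-\Gamma/(2\rho)$. By Hoeffding's inequality, with probability at least $1-2e^{-u}$, we choose $f_1$ only if $\Gamma>0$, and keep $f_0$ only if $\Gamma\le4\rho\sqrt{u/(2l)}$. By (4), $l\ge\min\{n,t\rho/2-u\}$ with probability at least $1-e^{-u}$.

If $f_0$ is kept, then either $\Gamma\le\rho\le4u/t$, or $\Gamma\lesssim\rho\sqrt{u/n}+\sqrt{\rho u/t}$. Substitute $\rho\le2\epsilon_{\rm T}(f_1)+\Gamma$ and solve for $\Gamma$, using $n\ge C_2u$. ∎

### F. Proof of Lemma 3

Let $P_0$ be the law of the run when target labels on the cube are $+1$ with probability $\pi$, independently of the point. For source (c), $P_0$ also replaces the source labels on the cube by fair coins. The source sample then contributes relative entropy at most $4rm\log2\le I_{\rm S}$. Sources (a) and (b) contribute none.

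Let $\mathcal F_i$ be generated by the learner's random seed, the source sample, and the first $i$ target points with their queried labels. Let $\Lambda_i^v=dP_v/dP_0$ on $\mathcal F_i$, and let $\sigma_v$ be the first $i\ge0$ with $\Lambda_i^v>\sqrt N$. Then

$$P_v(\hat v=v)\le P_v(\sigma_v\le t)+\sqrt N\,P_0(\hat v=v).\tag{7}$$

Write $\Lambda^v=\Lambda^v_{\min\{\sigma_v,t\}}$. The negative part of $\log\Lambda^v$ has $P_v$-mean at most $\sup_{0<z\le1}z\log(1/z)\le1$. Hence

$$\frac K2P_v(\sigma_v\le t)\le\mathbb E_v\log\Lambda^v+1.\tag{8}$$

Let $Q_i$ indicate that $\boldsymbol x_i$ lies in the cube and is queried, so that $\mathbb E_v\sum_iQ_i\le n'$. The chain rule for relative entropy gives

$$\mathbb E_v\log\Lambda^v\le I_{\rm S}+n'I_0+I_1T_v,\qquad T_v=\sum_i\mathbb E_v\big[\mathbb 1\{\sigma_v\ge i\}Q_ix_{iv}\big].\tag{9}$$

Put $a_{iv}=\Lambda^v_{i-1}\mathbb 1\{\sigma_v\ge i\}/\sqrt N$. These numbers lie in $[0,1]$ and are $\mathcal F_{i-1}$-measurable. Let $Y_i$ be the positive part of $\sum_va_{iv}(x_{iv}-2p)$ if $\boldsymbol x_i$ is in the cube, and $0$ otherwise. Applying (4) to the independent coordinates of $\boldsymbol x_i$ gives $P_0(Y_i>y)\le e^{-y}$. Therefore $\mathbb E_0\max_iY_i\le\log(et)$.

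The indicator $Q_i$ is determined by $\mathcal F_{i-1}$ and $\boldsymbol x_i$, and $\boldsymbol x_i$ has the same conditional law under $P_0$ and $P_v$. Changing measure, we obtain

$$\frac1N\sum_vT_v=\frac1{\sqrt N}\sum_i\mathbb E_0\Big[Q_i\sum_va_{iv}x_{iv}\Big]\le\frac{2p}N\sum_{v,i}\mathbb E_vQ_i+\frac{n\log(et)}{\sqrt N}\le2pn'+N^{-1/4}.$$

So the bound in (9) averages to at most $J$. Averaging (7) and (8) over $v$ proves the lemma. ∎

### G. Proof of Theorem 3

Let $c=1/120$. Source (a) meets the constraints on divergence and joint excess risk when $2\eta r\le\lambda$. If instead $r\le c\tau/2$, then $r\le c\Delta$ or $r\le cK/m$. We use source (b) in the first case and source (c) in the second. In every case $I_{\rm S}\le3cK$. We skip any construction below whose claimed lower bound is zero.

*Constant probability.* Consider three choices of target, each with best risk at most $\beta$.

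1. Take $\mu=\beta$, $r\le\beta/2$, $\eta\le1/2$ and $\eta^2r\le cK\nu$. With $\pi=(1-\eta)/2$, we have $I_0=0$ and $I_1=\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$. Also $n'p=r\min\{n/\beta,t\}\le2r/\nu$. Thus $J\le I_{\rm S}+12cK+1$.
2. Take $\eta=1$, $p=1/2$ and $r\le cK/t$. With $\pi=1/2$, we have $I_0=I_1=\log2$ and $n'\le2rt$. Thus $J\le I_{\rm S}+3cK+1$.
3. Take $\eta=\mu=1$ and $r\le cK/(n\log2n)$. With $\pi=1/(2n)$, we have $I_1=\log2n$ and $I_0\le1/n$. Thus $J\le I_{\rm S}+2cK+2$.

In each case $J\le K/8+2$, so the bound of Lemma 3 is at most $1/2$ for large $N$. For some $v$, the excess risk is then at least $\eta r/2$ with probability at least $1/2$.

Write $A(x)=\sqrt{\min\{x,\beta\}K\nu}$. In choice 1, take $r=\beta/2$ with source (a), or $r=\frac c2\min\{\tau,\beta\}$ with source (b) or (c), and take $\eta$ as large as allowed. This gives lower bounds of order

$$\min\{\lambda,\beta,A(\beta)\}\qquad\text{and}\qquad\min\{\tau,\beta,A(\tau)\}.$$

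In choices 2 and 3, take $r$ as large as allowed. For both $x=\lambda$ and $x=\tau$, this gives lower bounds of order

$$\min\{x,K/t\}\qquad\text{and}\qquad\min\{x,K/(n\log2n)\}.$$

Since $K\le n$, each value $A\in\{A(\beta),A(\tau)\}$ satisfies $A\le\sqrt{\beta K/t}+\beta\le2\beta+K/t$. Hence

$$\min\{x,A\}\le2\min\{x,\beta,A\}+\min\{x,K/t\}.$$

The modified rate in the theorem is therefore at most a constant times the largest of these six lower bounds. This proves the second assertion.

*Probability greater than $1/N$.* It remains to obtain $\min\{x,K/n\}$ for $x\in\{\lambda,\tau\}$. Take $\eta=\mu=1$ and $p=r\le cK/n$, with the sources chosen as before.

Couple the runs for all $v$ by using the same unlabeled points and random seed. Consider one more run, in which every query is answered $-1$. For source (c), this run also has all source labels equal to $-1$.

Let $V_i$ be the set of indices $v$ whose run coincides with this one through time $i$. For sources (a) and (b), $|V_0|=N$. For source (c), $\mathbb E|V_0|\ge N(1-2r)^m\ge N^{1-4c}$.

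Let $Y_i$ be the positive part of $\sum_{v\in V_{i-1}}(x_{iv}-2r)$. As in Lemma 3, $\mathbb E\max_iY_i\le\log(et)$. A query at time $i$ leaves $|V_i|\ge(1-2r)|V_{i-1}|-Y_i$, and other rounds leave the set unchanged. Therefore

$$\mathbb E|V_t|\ge(1-2r)^n\,\mathbb E|V_0|-n\log(et)\ge N^{1-8c}-N^{1/4}.$$

The runs indexed by $V_t$ share one output, which identifies at most one of these indices. Averaged over $v$, the probability of excess risk at least $r/2$ is thus at least $N^{-8c}-2N^{-3/4}>1/N$. Taking $r$ as large as allowed completes the proof. ∎
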